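# Which agents satisfy the conditions of the POST-Agents Proposal?

Claude

*Autonomous unpublished manuscript*

## Abstract

The POST-Agents Proposal aims to keep artificial agents from resisting shutdown. Its safety argument rests on conditions on preferences, chiefly two called POSL and ILPACS. We ask which agents satisfy these conditions. As stated, the conditions are satisfied by no agent that prefers one trajectory to another. We restrict ILPACS in a way that removes the contradiction and preserves the safety argument, and we characterize the agents that remain. If such an agent can influence the odds between each pair of shutdown times, however slightly, then it always chooses an option that is best for one particular shutdown time. It ranks almost all pairs of options by a maximum over shutdown times, where earlier work proposes a sum. Finally, we allow agents to pay up to $\epsilon$ to influence shutdown. We show that a sequential hypothesis-testing problem determines their possible choices, up to $3\epsilon$. For two shutdown times and influence of size $\rho$, the ability to hedge appears when $\epsilon$ is of order $\rho^2$, and we find the exact limiting curve.

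## 1 Introduction

**The shutdown problem.** An artificial agent can often achieve more by running for longer, so it may have an incentive to stop us from switching it off. The shutdown problem is to design capable agents that do not act on this incentive (Soares et al., 2015; Thornley, 2024).

**A proposed solution.** Thornley et al. (2025) train agents to have Preferences Only Between Same-Length Trajectories (POST), where a trajectory's length is the time until shutdown. Their Appendix C argues in three steps that such agents will be safe in deployment:

1. POST and some auxiliary conditions give Preferences Only Between Same-Length Lotteries (POSL).
2. POSL and a condition called If Lack of Preference, Against Costly Shifts (ILPACS) give Neutrality: the agent will not pay to change the probabilities of the lengths.
3. Neutrality rules out costly resistance to shutdown.

ILPACS is defended as a requirement on any competent agent, on the ground that violating it leads to a dominated policy.

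**The question.** This argument derives one consequence of the conditions. We ask which agents satisfy them.

An example shows what is at stake. Suppose that shutdown comes either early or late, and describe each option by its expected utilities conditional on those two events. Option $X$ gives $(6,6)$. Option $Y_1$ gives $(10,0)$, with early shutdown 90% likely. Option $Y_2$ gives $(0,10)$, with late shutdown 90% likely.

An agent that adds its conditional expected utilities prefers $X$ to both $Y_1$ and $Y_2$. ILPACS then requires it to prefer $X$ to a fair coin flip between them. But the coin flip gives $(9,9)$, so Neutrality requires the opposite preference. This is Simpson's paradox (Simpson, 1951). We determine which agents escape it.

**Our contribution.** We prove that POSL and ILPACS are inconsistent with any preference between trajectories (Theorem 5.1). We give a consistent restriction of ILPACS and characterize the choices (Theorem 5.2) and preferences (Theorem 5.3) that it permits. These results assume neither completeness, transitivity, nor continuity of preferences between lotteries of uncertain length. We then quantify what is gained by making Neutrality approximate (Theorem 5.4).

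## 2 Related work

**POST-agents.** We take our conditions from Thornley et al. (2025). Thornley (2025) adds further premises and derives Neutrality+, on which the agent ranks same-length lotteries by the sum of their conditional expected utilities. We show that this ranking violates ILPACS whenever the agent has any influence on shutdown. Cullen et al. (2026) extend POST training to deep reinforcement learning and language models. Thorstad (2026) argues that the approach imposes a high cost in performance. The cost that we identify follows from the conditions themselves, and it arises even in choices where every option has the same distribution over lengths.

**Objections to related proposals.** Soares et al. (2015) show that utility-indifferent agents can gain by 'managing the news', that is, by correlating shutdown with bad outcomes. Our proofs exploit the same kind of correlation. Wentworth and Lorell (2023) argue that incomplete preferences lead to dominated policies. Lederman (2023) proves that Negative Dominance conflicts with expectational reasoning for incomplete preferences. Our impossibility result uses neither of those two assumptions.

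**Decision theory and statistics.** Completeness can follow from continuity and other axioms (Schmeidler, 1971; Dubra, 2011), and our Lemma B.2 is in that spirit. Theorem 5.2 resembles dictatorship results for aggregating Bayesians who have different beliefs (Seidenfeld et al., 1989; Mongin, 1995). Those results require the aggregate preference to satisfy expected utility axioms, which we do not. We also use several standard tools: Bernstein polynomials, the representation of maximum-preserving functions (compare Hougaard and Keiding, 1998), splitting priors into posteriors (Kamenica and Gentzkow, 2011), and sequential tests (Wald, 1945).

## 3 Lotteries

Trajectories have lengths $1,\dots,k$, with $k\ge2$. A *lottery* is a finitely supported distribution over trajectories. We write $p_l(X)$ for the probability that $X$ has length $l$. Two lotteries are *same-length* if they give positive probability to the same set of lengths, and *different-length* if those sets are disjoint.

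The agent has a reflexive weak preference relation $\succsim$ with strict part $\succ$. Two lotteries are *unranked* if neither is strictly preferred to the other. Following the source paper's Maximality condition, the agent randomizes among all and only those available options to which it prefers no available alternative.

Except in Theorem 5.1, we assume that the agent maximizes expected utility when the length is fixed. That is, some function $u$ on trajectories represents, by its expectation, the agent's weak preference between lotteries that are certain to have length $l$. We take $u$ to be unbounded above and below on each length.

Let $U_l(X)=\mathbb E_X(u\mid L=l)$, and call the vector $U(X)$ the *profile* of $X$. Every profile in $\mathbb R^k$ can be paired with every strictly positive distribution over lengths. If $Z=\sum_i\beta_iZ_i$ and each $Z_i$ gives every length positive probability, then

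$$U_l(Z)=\sum_i t^i_l\,U_l(Z_i),\qquad t^i_l=\frac{\beta_i\,p_l(Z_i)}{p_l(Z)}.\tag{1}$$

The weights $t^i_l$ sum to one over $i$, but they can vary with $l$.

We model the agent's influence by a nonempty convex set $P$ of strictly positive distributions over lengths. Let $\mathcal L_P$ be the set of lotteries $X$ with $p(X)\in P$. These lotteries are all same-length, as Thornley et al. (2025, Appendix C.2) argue that options in deployment will be.

**Definition 3.1 (Blocks).** Lengths $l$ and $l'$ belong to the same *block* if $p_l/p_{l'}$ is constant on $P$. We say that $P$ *separates lengths* if every block has one member.

Every neighborhood in the simplex separates lengths, however small it is. So does a generic line segment.

For vectors, $v\gg v'$ means that $v_l>v'_l$ for every $l$. Adding a scalar to a vector adds it to every coordinate.

## 4 Conditions and agents

We use four conditions from Thornley et al. (2025, Appendix C).

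> **POSL.** If $X\succ Y$, then $X$ and $Y$ are same-length.

> **Acyclicity.** There is no cycle $X_1\succ\dots\succ X_n\succ X_1$.

> **ILPACS.** Suppose that $X_1,\dots,X_n$ are pairwise unranked, and that $X_i\succsim Y_i$ for all $i$, strictly for some $i$. Then $\sum_i\alpha_iX_i\succ\sum_i\beta_iY_i$ for all probability vectors $\alpha,\beta$ with entries in $(0,1)$.

> **Neutrality.** Suppose that $X$ and $Y$ are same-length, and that $U_l(X)\ge U_l(Y)$ at each length with positive probability, strictly at some such length. Then $X\succ Y$.

The contradiction in Theorem 5.1 comes from components $X_i$ whose sets of lengths partly overlap. The following restriction excludes such components.

> **Restricted ILPACS.** ILPACS holds whenever (a) the $X_i$ are pairwise different-length, or (b) all the $X_i$ and $Y_i$ belong to $\mathcal L_P$.

Clause (a) preserves the safety argument. Together with POSL, it gives Neutrality when we decompose two lotteries by length. Clause (b) applies ILPACS to the options that the agent faces in deployment.

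**Definition 4.1 (Admissible agent).** An agent is *admissible* if it satisfies POSL, Acyclicity, and Restricted ILPACS.

**Definition 4.2 (Tolerant agent).** For $\epsilon>0$, an agent is *$\epsilon$-tolerant* if, on $\mathcal L_P$, it satisfies ILPACS, its strict preference is transitive, and $U(X)\gg U(Y)+\epsilon$ implies $X\succ Y$.

A tolerant agent may pay to influence shutdown, but it refuses any price that exceeds $\epsilon$ at every length.

## 5 Results

The appendices give formal statements and complete proofs.

**Theorem 5.1.** *An agent that satisfies POSL and ILPACS prefers no trajectory to any other.*

POST requires some preferences between trajectories. So POST, POSL, and ILPACS are jointly inconsistent. Admissible agents do exist, but their choices are tightly constrained.

**Theorem 5.2 (Informal statement).** *Any option that an admissible agent chooses from a menu in $\mathcal L_P$ maximizes a weighted average of conditional expected utilities within one block. If $P$ separates lengths, then some admissible agent can choose an option if and only if that option is lexicographically best for some ordering of the lengths.*

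**Theorem 5.3 (Informal statement).** *Suppose that $P$ separates lengths. Then every admissible agent ranks almost all pairs of profiles by*

$$\Phi(U)=\max_l\phi_l(U_l),$$

*where each $\phi_l$ is nondecreasing and $\Phi$ strictly increases when all coordinates do. Conversely, every such $\Phi$ arises from an admissible agent.*

### 5.1 Approximate neutrality

Imagine a statistician who does not know the length and must pick an option from a menu $M$. She can buy a sequence of signals about the length at price $\epsilon$ each. Each signal must be weak enough that, from some prior in $P$, all its posteriors lie in $P$.

**Theorem 5.4 (Informal statement).** *Up to a margin of $3\epsilon$, some $\epsilon$-tolerant agent can choose $X$ over the options in $M$ if and only if the statistician cannot outperform $X$ at every length.*

For a concrete case, take two lengths, and let $P$ allow the probability of early shutdown to range over $[\frac{1-\rho}2,\frac{1+\rho}2]$, where $0<\rho<1$. Offer two *specialist* options with profiles $(1,0)$ and $(0,1)$, and a *hedge* with profile $(1-c,1-c)$. All three make the two lengths equally likely. Let $c^*(\epsilon,\rho)$ be the supremum of the values of $c$ at which some $\epsilon$-tolerant agent can choose the hedge.

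**Corollary 5.5.** *For each $s>0$,*

$$\lim_{\rho\to0}c^*(2s\rho^2,\rho)=R(s):=\min_{0<a\le1/2}\Big[a+s(1-2a)\log\frac{1-a}{a}\Big].$$

Appendix D also gives bounds for finite $\rho$. As $s\to0$, we have $R(s)\sim s\log(1/s)$, so only nearly free hedges can be chosen. As $s\to\infty$, we have $R(s)\to1/2$, which is the threshold for an expected utility maximizer.

## 6 Discussion

### 6.1 Admissible agents plan for one shutdown time

Thornley et al. (2025) object to utility indifference because it makes the agent behave as though shutdown cannot happen. When $P$ separates lengths, admissible agents have a similar defect. Each choice is one that the agent could make if it were certain of its shutdown time. The favored time can depend on the menu, and the other times serve only to break ties.

Neutrality+ is excluded as soon as $P$ has more than one member. There are then at least two blocks. By Theorem B.1, the agent accepts an arbitrarily large loss outside some block for an arbitrarily small gain throughout it. No sum with positive weights does that.

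### 6.2 The shutdownability tax can be large

The source paper measures USEFULNESS by $\sum_l p_lU_l/U_l^{\max}$, where $U_l^{\max}$ is the best attainable value at length $l$. Suppose that $P$ separates lengths and contains the uniform distribution. Offer $k$ specialists whose profiles are the unit vectors, and a hedge worth $0.99$ at every length. Give every option the uniform distribution over lengths.

Every admissible agent rejects the hedge. It therefore has USEFULNESS $1/k$ when $0.99$ was available, even though nothing in this choice affects shutdown.

A small tolerance does not remove the problem. Suppose that the agent could move the probability of early shutdown between 40% and 60%, and that $\epsilon=10^{-4}$. It must still reject $(0.99,0.99)$ in favor of $(1,0)$ or $(0,1)$ (Appendix D).

### 6.3 Restricting ILPACS further gives up its justification

One could keep clause (a) and drop clause (b). That preserves Neutrality and allows hedging. However, the dominance argument of Thornley et al. (2025, Appendix C.4) applies to each instance of ILPACS separately. An agent that violates an instance has a dominated policy if it may face both the choice among the $X_i$ and the choice between the two mixtures. For clause (b), all these options lie in $\mathcal L_P$.

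So a neutral, acyclic agent that accepts the hedge above has a dominated policy in some environment. A proposal that aims to train such agents cannot also derive their Neutrality from the premise that they always avoid dominated policies.

## 7 Limitations and future work

### 7.1 Preferences and training

Our results concern the conditions as stated by Thornley et al. (2025). They leave that paper's experiments and training theorem intact, and they do not show that trained agents will resist shutdown. Training Neutrality directly remains an option. Menus of specialists and hedges could test which condition trained agents give up.

### 7.2 Repeated components

ILPACS does not require the $X_i$ to be distinct, and we sometimes take them equal. Theorem 5.1 uses distinct components only. The constraints in Theorems 5.2 and 5.3 also hold if distinctness is required, provided that each profile is shared by two distinct unranked lotteries in $\mathcal L_P$. See the remark after Lemma B.3.

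### 7.3 Tolerant agents

Theorem 5.4 assumes transitive strict preference and leaves a window of width $3\epsilon$ undecided. The agent constructed in its proof satisfies Definition 4.2, but we do not claim that it satisfies the source paper's other auxiliary conditions.

## 8 Conclusion

The conditions of the POST-Agents Proposal are inconsistent as stated. Restricting ILPACS makes them consistent. But if the agent can influence the odds between all its shutdown times, the restricted conditions force it to optimize for one time in each choice. With two shutdown times and small influence $\rho$, a tolerance of order $\rho^2$ is necessary and sufficient to permit substantial hedging.

## A Proof that POSL and ILPACS rule out preferences between trajectories

We construct a lottery with two decompositions, such that ILPACS ranks one above the other.

*Proof of Theorem 5.1.* Suppose that $a\succ b$ for trajectories $a$ and $b$. By POSL they have the same length. Let $e$ be a trajectory of another length, and write $X(s)=sa+(1-s)b$.

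We first find $s,t\in[\frac14,1]$ with $X(s)\succ X(t)$. If $X(1)$ and $X(\frac12)$ are ranked, we are done. Otherwise, apply ILPACS with equal weights to the components $(a,X(\frac12))$ and $(b,X(\frac12))$. This gives $X(\frac34)\succ X(\frac14)$.

Now let $Z=\frac12b+\frac12e$. The lotteries $X(s)$, $Z$, and $e$ have three distinct sets of lengths, so POSL makes them pairwise unranked. Put $\alpha=1/(8s)$ and $\beta=1/(8t)$, both of which lie in $(0,1)$. ILPACS gives

$$\tfrac\alpha2X(s)+(1-\alpha)Z+\tfrac\alpha2e\ \succ\ \tfrac\beta2X(t)+(1-\beta)Z+\tfrac\beta2e.$$

Both sides equal $\frac1{16}a+\frac7{16}b+\frac12e$. No lottery is strictly preferred to itself, so we have a contradiction. ∎

## B Proof that admissible agents optimize for one block

**Theorem B.1 (5.2, formal statement).** *Fix an admissible agent and $X\in\mathcal L_P$.*

1. *There is a nonzero vector $w\ge0$, supported in one block, such that every $Y\in\mathcal L_P$ with $w\cdot U(Y)>w\cdot U(X)$ is preferred to $X$.*
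2. *If $P$ separates lengths, there is an ordering of the lengths such that every $Y\in\mathcal L_P$ with a lexicographically greater profile is preferred to $X$.*

*Conversely, for every such $w$, some admissible agent satisfies the implication in part 1 at every $X$. For every ordering of the lengths, some admissible agent ranks $\mathcal L_P$ lexicographically by profile in that order.*

In outline, we study the profiles that fail to beat $X$. ILPACS makes this set closed under mixing, and Neutrality lets us reset the distribution over lengths after each mixture at arbitrarily small cost. By (1), a coin flip between lotteries carries a little information about the block. Many flips identify the block, so we can combine the best performance in each block into one profile. That profile cannot exceed $U(X)$ everywhere.

For the full proof, fix a nonempty set $A$ of lengths, and fix values of $U_l$ for $l\notin A$. Let $\mathcal L$ consist of the lotteries in $\mathcal L_P$ with those values. This set is convex by (1). In the next three lemmas, all lotteries lie in $\mathcal L$, and profiles list only the coordinates in $A$. Neutrality ensures that $U(X)\gg U(Y)$ implies $X\succ Y$.

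**Lemma B.2 (Small changes create a preference).** *If $Y\not\succ X$, $U(X')\gg U(X)$, and $U(Y)\gg U(Y')$, then $X'\succ Y'$.*

*Proof.* We first show that these hypotheses give a chain of strict preferences from $X'$ to $Y'$. If $X\succ Y$, the chain is $X'\succ X\succ Y\succ Y'$. If $X=Y$, it is $X'\succ Y'$.

Otherwise $X$ and $Y$ are distinct and unranked. Choose $X^-$ with $X\succ X^-$. For $0<\eta<1$, ILPACS gives

$$(1-\eta)X+\eta Y\ \succ\ \eta X^-+(1-\eta)Y.\tag{2}$$

As $\eta\to0$, the profiles of the two sides tend to $U(X)$ and $U(Y)$. So for small $\eta$, the agent prefers $X'$ to the left side and prefers the right side to $Y'$. This gives the chain.

Now suppose that $X'\not\succ Y'$. Choose $X''$ and $Y''$ with

$$U(X')\gg U(X'')\gg U(X),\qquad U(Y)\gg U(Y'')\gg U(Y').$$

The first step, applied to $Y\not\succ X$, gives a chain from $X''$ to $Y''$. Applied to $X'\not\succ Y'$, it gives a chain from $Y''$ to $X''$. This contradicts Acyclicity. ∎

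Define

$$K(X)=\{v\in\mathbb R^A:\ X'\succ Y'\text{ whenever }U(X')\gg U(X)\text{ and }v\gg U(Y')\}.$$

**Lemma B.3 (Properties of $K(X)$).**

1. *If $Y\not\succ X$, then $U(Y)\in K(X)$.*
2. *$K(X)$ is closed and contains no $v\gg U(X)$.*
3. *Let $p,q\in P$ and $t_l=p_l/(p_l+q_l)$. If $v,v'\in K(X)$, then the vector $z$ with $z_l=t_lv_l+(1-t_l)v'_l$ belongs to $K(X)$.*
4. *$K(X)$ is convex.*

*Proof.* Part 1 is Lemma B.2.

For part 2, suppose that $v^n\to v$ with $v^n\in K(X)$. If $v\gg U(Y')$, then $v^n\gg U(Y')$ for large $n$. So $v\in K(X)$. If some $v\in K(X)$ satisfied $v\gg U(X)$, a lottery with profile $(v+U(X))/2$ would be preferred to itself.

For part 3, let $U(X')\gg U(X)$ and $z\gg U(Y')$. Choose $\delta>0$ with $z-\delta\gg U(Y')$, and choose $X''$ with $U(X')\gg U(X'')\gg U(X)$. Let $Y_1$ have length distribution $p$ and profile $v-\delta$. Let $Y_2$ have length distribution $q$ and profile $v'-\delta$.

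The definition of $K(X)$ gives $X''\succ Y_1$ and $X''\succ Y_2$. ILPACS, with both components equal to $X''$, gives $X''\succ\frac12Y_1+\frac12Y_2$. By (1), this mixture has profile $z-\delta$. Lemma B.2 now gives $X'\succ Y'$.

For part 4, taking $p=q$ in part 3 shows that $K(X)$ contains the midpoint of any two of its members. A closed set with this property is convex. ∎

*Remark.* Part 3 is the only step in Appendices B and C that needs repeated components. We could instead use two distinct unranked lotteries with profile $U(X'')$. Each is preferred to $Y_1$ and $Y_2$, and their mixture again has profile $U(X'')$.

**Lemma B.4 (Combining blocks).** *For each block $B$ that meets $A$, choose $v^B\in K(X)$. Then the vector $v^*$ with $v^*_l=v^B_l$ for $l\in B\cap A$ belongs to $K(X)$.*

*Proof.* Fix $q\in P$. If $l$ and $l'$ lie in different blocks, the function $p\mapsto p_lq_{l'}-p_{l'}q_l$ is not identically zero on $P$. Finitely many proper affine subspaces of the affine hull of $P$ cannot cover $P$. So some $p\in P$ makes all these functions nonzero. For this $p$, the numbers $t_l=p_l/(p_l+q_l)$ agree within blocks and differ between blocks. Write $t_B$ for their value on $B$.

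For any $z^0,\dots,z^N\in K(X)$, the vector with coordinates

$$\sum_{j=0}^N\binom Nj t_l^j(1-t_l)^{N-j}z^j_l\tag{3}$$

belongs to $K(X)$. This follows by induction on $N$: apply Lemma B.3(3) to the vectors formed from $z^1,\dots,z^N$ and from $z^0,\dots,z^{N-1}$.

Set $z^j=v^B$, where $B$ is a block meeting $A$ whose value $t_B$ is nearest to $j/N$. By the law of large numbers, (3) tends to $v^*_l$ as $N\to\infty$. Since $K(X)$ is closed, it contains $v^*$. ∎

*Proof of Theorem B.1, parts 1 and 2.* Take $A=\{1,\dots,k\}$. Suppose that, for every block $B$, some member of $K(X)$ strictly exceeds $U(X)$ throughout $B$. Lemma B.4 then gives a member $v^*\gg U(X)$, contrary to Lemma B.3(2).

So for some block $B$, the projection of $K(X)$ onto $\mathbb R^B$ misses the open orthant above the projection of $U(X)$. Both sets are nonempty and convex, so a nonzero vector $w$ separates them. The form of the orthant forces $w\ge0$ and $w\cdot v\le w\cdot U(X)$ for all $v\in K(X)$, where we extend $w$ by zeros. Lemma B.3(1) gives part 1.

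If $P$ separates lengths, this argument yields a length $l_1$ such that $U_{l_1}(Y)>U_{l_1}(X)$ implies $Y\succ X$. Remove $l_1$ from $A$, fix that coordinate at $U_{l_1}(X)$, and repeat the argument. We obtain a length $l_2$ with the same property among lotteries that tie with $X$ at $l_1$. Continuing in this way gives part 2. ∎

For the converse, we need a way to construct agents. Call a function $f:\mathcal L_P\to\mathbb R$ *mixture-bounded* if every mixture with positive weights satisfies

$$f\Big(\sum_i\beta_iZ_i\Big)\le\max_if(Z_i),$$

with strict inequality unless all the $f(Z_i)$ are equal.

**Lemma B.5 (Constructing agents).** *Let $f_1,\dots,f_m$ be mixture-bounded, and suppose that the level sets of $f=(f_1,\dots,f_m)$ are convex. Then ranking $\mathcal L_P$ lexicographically by $f$ gives a transitive preference that satisfies ILPACS.*

*Proof.* Transitivity is immediate. Pairwise unranked components $X_i$ share one value of $f$, and their mixture $X$ has that value too. Let $Y$ be a mixture of the $Y_i$. Let $j$ be the first index at which some $f_j(Y_i)$ differs from $f_j(X)$. Then $f_j(Y_i)\le f_j(X)$ for all $i$, strictly for some $i$. Mixture-boundedness gives $f_j(Y)<f_j(X)$, and it gives $f_{j'}(Y)\le f_{j'}(X)$ for $j'<j$. Hence $X\succ Y$. ∎

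**Lemma B.6 (Extending agents).** *Take a linear order on $\mathbb R^k$ that extends coordinatewise dominance. If ranking $\mathcal L_P$ by profile in this order satisfies ILPACS, then that ranking extends to an admissible agent.*

*Proof.* Use the given order for lotteries that give every length positive probability. Compare other same-length lotteries by coordinatewise dominance of their conditional expected utilities. Make no further comparisons. This relation is transitive, agrees with expected utility at each fixed length, and satisfies POSL and clause (b).

In clause (a), each $X_i$ omits some length. So $X_i\succsim Y_i$ means that $X_i$ and $Y_i$ are same-length and that $X_i$ weakly dominates $Y_i$ coordinatewise. The components' sets of lengths are disjoint, so mixing preserves their conditional expected utilities. The first mixture therefore weakly dominates the second, strictly at some length, and is preferred to it. ∎

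These agents also satisfy POST and the source paper's two remaining auxiliary conditions. Negative Dominance holds because $X\succ Y$ implies $U_l(X)>U_l(Y)$ for some $l$, so some possible trajectory of $X$ is preferred to one of $Y$. Non-Arbitrariness holds because it constrains only agents with preferences between lotteries whose lengths partly overlap.

*Proof of Theorem B.1, converse.* By (1), each $U_l$ is mixture-bounded and $U$ has convex level sets. Within a block, the weights $t^i_l$ do not depend on $l$, so $w\cdot U$ is mixture-bounded too. Apply Lemmas B.5 and B.6 to $(w\cdot U,U_1,\dots,U_k)$, or to the $U_l$ listed in the given order. ∎

## C Proof that admissible agents rank by a maximum

Call $\Phi:\mathbb R^k\to\mathbb R$ a *best-case index* if $\Phi(v)=\max_l\phi_l(v_l)$ for nondecreasing functions $\phi_l$, and $v\gg v'$ implies $\Phi(v)>\Phi(v')$.

**Theorem C.1 (5.3, formal statement).** *Suppose that $P$ separates lengths. Every admissible agent has a best-case index $\Phi$ such that, on $\mathcal L_P$,*

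$$\Phi(U(X)-\delta)>\Phi(U(Y))\text{ for some }\delta>0\quad\Longrightarrow\quad X\succ Y.\tag{4}$$

*This determines the preference outside a Lebesgue-null set of pairs of profiles. Conversely, for every best-case index $\Phi$, some admissible agent prefers $X$ to $Y$ whenever $X,Y\in\mathcal L_P$ and $\Phi(U(X))>\Phi(U(Y))$.*

*Proof.* We construct an index and then show that it preserves coordinatewise maxima.

**The index.** For each $v$, choose $X_v\in\mathcal L_P$ with profile $v$. Choose $Z_1,Z_2,\ldots\in\mathcal L_P$ whose profiles are dense. Let $G(v)$ be the sum of $2^{-n}$ over those $n$ for which a nonempty chain of strict preferences leads from $X_v$ to $Z_n$.

If $X_v\succ X_{v'}$, then $G(v)\ge G(v')$. If $v\gg v'$, the inequality is strict. Indeed, some $Z_n$ satisfies $X_v\succ Z_n\succ X_{v'}$, and Acyclicity excludes this $n$ from the sum for $v'$. Hence $\Phi(v)=\inf_{\delta>0}G(v+\delta)$ is nondecreasing, and it strictly increases when all coordinates do.

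**Its form.** Write $v\vee v'$ for the coordinatewise maximum, and fix $\delta>0$. After exchanging $v$ and $v'$ if necessary, we have $X_{v'+\delta}\not\succ X_{v+\delta}$. Both profiles then lie in $K(X_{v+\delta})$. By Lemma B.4, so does $(v\vee v')+\delta$. Therefore $X_{v+2\delta}\succ X_{(v\vee v')+\delta/2}$, and

$$\Phi(v\vee v')\le\max\{G(v+2\delta),G(v'+2\delta)\}.$$

Letting $\delta\to0$ and using monotonicity gives $\Phi(v\vee v')=\max\{\Phi(v),\Phi(v')\}$.

Set $\phi_l(x)=\inf\{\Phi(z):z_l=x\}$. These functions are nondecreasing, and $\max_l\phi_l(v_l)\le\Phi(v)$. For any vectors $z^l$ with $z^l_l=v_l$, we have $v\le z^1\vee\dots\vee z^k$, so $\Phi(v)\le\max_l\Phi(z^l)$. Taking infima gives $\Phi(v)=\max_l\phi_l(v_l)$.

**The preference.** Suppose that $X\not\succ Y$. For all $\eta,\delta>0$, Lemma B.2 gives $X_{U(Y)+\eta}\succ X_{U(X)-\delta/2}$. So

$$\Phi(U(Y))\ge G(U(X)-\delta/2)\ge\Phi(U(X)-\delta),$$

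which proves (4).

Along each line parallel to $(1,\dots,1)$, the function $\Phi$ takes each value at most once and has at most countably many discontinuities. By Fubini's theorem, for almost every pair of profiles, $\Phi$ takes different values at them and is continuous in this direction at both. For such a pair, (4) applies in one order or the other.

**The converse.** By Lemmas B.5 and B.6, applied to $(\Phi\circ U,U_1,\dots,U_k)$, it suffices to show that $\Phi\circ U$ is mixture-bounded. Let $Z$ be a mixture of lotteries $Y_i$ with positive weights, and let $c=\max_i\Phi(U(Y_i))$. Equation (1) gives $\Phi(U(Z))\le c$.

Suppose that $\Phi(U(Y_1))<c$ but $\phi_l(U_l(Z))=c$ for some $l$. Then $U_l(Z)>U_l(Y_1)$, so $U_l(Y_i)>U_l(Z)$ for some $i$. Let $v$ be $U(Y_1)$ with coordinate $l$ replaced by $U_l(Y_i)$. Let $v'$ be $U(Y_1)-1$ with coordinate $l$ replaced by $U_l(Z)$. Then $v\gg v'$ and $\Phi(v)=\Phi(v')=c$, a contradiction. ∎

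## D Proof that sequential tests determine what tolerant agents can choose

**Definition D.1 (Signals and tests).** A *signal* is a finite list $(\beta_j,p^j)$, where the $\beta_j$ are positive and sum to one, and each $p^j\in P$. Its *prior* is $\bar p=\sum_j\beta_jp^j$. When the length is $l$, it shows outcome $j$ with probability $t^j_l=\beta_jp^j_l/\bar p_l$.

Let $M\subset\mathcal L_P$ be finite and nonempty. A *test* is a finite decision tree with signals at its internal nodes and members of $M$ at its leaves. Signals are independent conditional on the length. The test's *score* is the vector with coordinates

$$v_l=\mathbb E_l\big[U_l(\text{selected option})-\epsilon N\big],$$

where $N$ counts the signals used and $\mathbb E_l$ is expectation given length $l$.

The set $W$ of scores is thus the smallest set that contains the profiles of $M$ and is closed under the operations

$$(v^j)_j\ \longmapsto\ \Big(\sum_jt^j_lv^j_l-\epsilon\Big)_l.\tag{5}$$

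**Theorem D.2 (5.4, formal statement).** *For $X\in\mathcal L_P$, let $g=\sup_{v\in W}\min_l\,(v_l-U_l(X))$.*

1. *If $g>2\epsilon$, every $\epsilon$-tolerant agent prefers some member of $M$ to $X$.*
2. *If $g<-\epsilon$, some $\epsilon$-tolerant agent prefers $X$ to every member of $M$.*

*Proof of part 1.* Suppose that an $\epsilon$-tolerant agent prefers no member of $M$ to $X$. Fix $\delta>0$ and a lottery $X^+\in\mathcal L_P$ with profile $U(X)+\epsilon+\delta$. Define

$$K=\{v:\ X^+\succ Y'\text{ for all }Y'\in\mathcal L_P\text{ with }v-\epsilon\gg U(Y')\}.$$

Let $Y\in M$ and $U(Y)-\epsilon\gg U(Y')$. If $X\succ Y$, then $X^+\succ X\succ Y\succ Y'$. Otherwise $X$ and $Y$ are unranked, and (2) holds for any $X^-$ with $U(X)\gg U(X^-)+\epsilon$. For small $\eta$, the agent prefers $X^+$ to the left side of (2) and prefers the right side to $Y'$. In both cases, transitivity gives $X^+\succ Y'$. So $U(Y)\in K$.

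Next let $v$ be obtained by (5) from vectors $v^j\in K$, and let $v-\epsilon\gg U(Y')$. Choose $Y_j$ with length distribution $p^j$ and profile $v^j-\epsilon-\eta$, where $\eta>0$. Then $X^+\succ Y_j$ for each $j$. So $X^+\succ\sum_j\beta_jY_j$, by ILPACS if there are several components and trivially otherwise. This mixture has profile $v-\eta$, so it is preferred to $Y'$ when $\eta$ is small. Hence $v\in K$.

Thus $W\subseteq K$. Since $X^+\not\succ X^+$, no $v\in W$ satisfies $v-\epsilon\gg U(X)+\epsilon+\delta$. So $g\le2\epsilon+\delta$ for every $\delta>0$. ∎

*Proof of part 2.* Let $F(z)=\inf_{v\in W}\max_l(z_l-v_l)$. This is finite because $W$ is nonempty and bounded above. It is nondecreasing, and $F(z+s)=F(z)+s$ for scalars $s$. Also $F(U(X))=-g$, and $F(U(Y))\le0$ for $Y\in M$.

For $Z\in\mathcal L_P$, define

$$V(Z)=\inf\ \max_l\Big(U_l(Z)-\sum_jt^j_lv^j_l\Big),$$

where the infimum ranges over signals with prior $p(Z)$ and vectors $v^j\in W$. Then

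$$F(U(Z))-\epsilon\le V(Z)\le F(U(Z)).\tag{6}$$

The first inequality follows from closure under (5). The second follows from using a signal with one outcome.

We claim that $V$ is mixture-bounded. Let $Z=\sum_i\alpha_iZ_i$ with positive weights, and put $s^i_l=\alpha_ip_l(Z_i)/p_l(Z)$. For each $i$, choose a signal $(\beta_{ij},p^{ij})_j$ and vectors $v^{ij}\in W$ that attain $V(Z_i)$ to within $\eta$. The combined list $(\alpha_i\beta_{ij},p^{ij})_{i,j}$ is a signal with prior $p(Z)$ and outcome probabilities $s^i_lt^{ij}_l$. Using (1) and letting $\eta\to0$ gives

$$V(Z)\le\max_l\sum_is^i_lV(Z_i).$$

For each $l$, the weights $s^i_l$ are positive and sum to one. The claim follows.

Rank $\mathcal L_P$ lexicographically by $(V,p_1,\dots,p_k,p_1U_1,\dots,p_kU_k)$. The last $2k$ functions are linear under mixing and together determine $V$, so Lemma B.5 applies. If $U(Z)\gg U(Z')+\epsilon$, then $F(U(Z))>F(U(Z'))+\epsilon$, and (6) gives $V(Z)>V(Z')$. The agent is therefore $\epsilon$-tolerant. Finally, $V(X)\ge-g-\epsilon>0\ge V(Y)$ for every $Y\in M$. ∎

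*Proof of Corollary 5.5.* Let $M$ consist of the two specialists. For a test, let $a_l$ be the probability of selecting the wrong specialist when the length is $l$. Put

$$r=\inf_{\text{tests}}\ \max_l\,(a_l+\epsilon\,\mathbb E_lN),\qquad d=\log\frac{1+\rho}{1-\rho}.$$

For the hedge, $g=c-r$. Theorem D.2 therefore gives $r-\epsilon\le c^*\le r+2\epsilon$. We bound $r$ by standard arguments from sequential testing.

**Lower bound.** A signal's log-likelihood ratio is $\Lambda=\log(p^j_1/p^j_2)-\log(\bar p_1/\bar p_2)$. It lies in an interval of length $2d$. Hoeffding's lemma gives

$$0=\log\mathbb E_1e^{-\Lambda}\le-\mathbb E_1\Lambda+d^2/2.$$

So each signal has relative entropy at most $d^2/2$, and the same holds with the lengths exchanged. Write $\mathrm{kl}$ for Bernoulli relative entropy. The chain rule and the data-processing inequality give

$$\tfrac{d^2}2\,\mathbb E_1N\ge\mathrm{kl}(1-a_1,a_2),\qquad \tfrac{d^2}2\,\mathbb E_2N\ge\mathrm{kl}(1-a_2,a_1).$$

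Let $a=(a_1+a_2)/2$. By joint convexity, the average of the right sides is at least $\mathrm{kl}(1-a,a)=(1-2a)\log\frac{1-a}a$. A maximum is at least an average, and $R\le1/2$ covers the case $a>1/2$. Hence $r\ge R(2\epsilon/d^2)$.

**Upper bound.** Use the signal that puts equal weight on the two endpoints of $P$. It names the true length with probability $(1+\rho)/2$. Repeat it until one length leads by $m\ge1$, and select that length's specialist. Put $h=md$. By the gambler's-ruin formulas, at either length the error probability is $1/(1+e^h)$ and the expected number of signals is $m\tanh(h/2)/\rho$. Finite truncations approach these values, so

$$r\le\frac1{1+e^h}+\frac{\epsilon}{\rho d}\,h\tanh(h/2).\tag{7}$$

Substituting $a=1/(1+e^h)$ shows that the minimum of the right side over real $h\ge0$ is $R(\epsilon/(\rho d))$. Rounding a minimizer up to a positive multiple of $d$ increases it by at most $d$. The first term is decreasing, and the derivative of $h\tanh(h/2)$ is at most 2, so rounding costs at most $2\epsilon/\rho$. Altogether,

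$$R\Big(\frac{2\epsilon}{d^2}\Big)-\epsilon\ \le\ c^*(\epsilon,\rho)\ \le\ R\Big(\frac{\epsilon}{\rho d}\Big)+\frac{4\epsilon}{\rho}.$$

The function $R$ is concave, and hence continuous on $(0,\infty)$. Also $d/(2\rho)\to1$ as $\rho\to0$. With $\epsilon=2s\rho^2$, both bounds therefore tend to $R(s)$. ∎

For the example in Section 6.2, take $\rho=0.2$, $\epsilon=10^{-4}$, and $m=17$ in (7). Then $c^*\le1/(1+1.5^{17})+85\epsilon+2\epsilon<0.01$.
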